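# Polynomial-Size Descriptions for Families of Weighted Matching and Linear Matroid Intersection Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a minimum cost matching or matroid intersection problem on $m$ elements, with integer costs of magnitude at most $W$. Let $k$ prescribed elements be variable: each may be given a new cost, forced into the solution, or forced out. For perfect matchings, and for common bases of two matroids representable over the rationals, the optimal solutions are shown to span a space of dimension $O(k^2)$ when ties are broken lexicographically. All optimal costs can be encoded in $O(k^3+k^2\log(mW))$ bits. For bipartite matching, a data structure of $O(k^6+k^2\log(mW))$ bits returns any optimal cost exactly, without access to the graph, in time polynomial in $k$ and $\log(mW)$. It is built by solving $2^k$ matching problems. A randomized algorithm builds a larger structure, with size and query time still polynomial in $k$ and $\log(mW)$, in time polynomial in $m$ and $W$. Applications are given to minimum cost flows, to kernelization, and to on-line updating of color-constrained bases of gammoids with any number of colors.

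**Keywords.** data structures, kernelization, matroid intersection, minimum cost flow, on-line updating, semidefinite programming, weighted matching.

## 1. Introduction

A large optimization problem must often be solved many times while only a small part of its input changes. One would like to replace the fixed part by a short description from which every optimum can be recovered. Gabow and Tarjan [GT] gave such a description for minimum cost matroid bases with a quota on each of two colors: a single sequence of swaps generates all the solutions. Frederickson and Srinivas [FS] treated $d$ colors. Their dominance theorem shows that the optimal bases in an *arrangement*, a neighborhood of radius $l$ in the space of quotas, agree outside a set of at most $d^2(d-1)(l-1)$ elements. The other elements can be contracted or deleted, and their update algorithms work on the small matroid that remains.

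This description depends on the total number of colors, even if few costs or quotas ever change. With many colors the problem includes weighted bipartite matching, and one change can replace every element of the solution. Then nothing can be contracted. We ask whether there is nevertheless a short description whose size is governed by the number $k$ of things that vary.

Without costs the answer is known. Kratsch and Wahlström [KW1, KW2] describe the linkages among $k$ terminals of a digraph in space polynomial in $k$. Assadi, Khanna, Li and Tannen [AKLT] give sketches of $O(k^2)$ words for maximum cardinality matching. The closest weighted results that we know are the subset sensitivity oracles of Choudhary, Kumar and Saggi [CKS]. They encode costs as exponents of an indeterminate, so space and query time grow linearly with both the largest cost $W$ and the number $n$ of vertices. For colorful spanning trees, for example, the space is $\tilde O(Wnk^2)$. For a neighboring problem, large numbers are a real obstacle: minimum cuts among $k$ terminals, with arbitrary capacities, need $2^{\Omega(k)}$ space [KR].

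We show that large costs are no such obstacle. Our first results apply to perfect matchings, and to the intersection of two matroids representable over the rationals. There may be $2^k$ different optimal solutions, but all are linear combinations of $O(k^2)$ of them. This *dimension* property takes the place of dominance. Moreover, for an instance with $m$ elements, all optimal costs can be encoded in $O(k^3+k^2\log(mW))$ bits. At least $\lfloor k/2\rfloor^2\log_2 W$ bits are necessary.

Our main result makes the description efficient for bipartite matching, and hence for minimum cost flows and colored gammoids. It suffices to record the costs of $O(k^2)$ optimal matchings, and which of $O(k^4)$ selected edges each one uses. Every optimum can be computed exactly from this record, in time polynomial in $k$ and $\log(mW)$. The record defines a small semidefinite program that implies the nonnegativity constraints of all the discarded edges. We also show how to construct a description without examining the $2^k$ cases, in randomized time polynomial in $m$ and $W$.

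The results have the following limits. The variable elements are named in advance. The polynomials in the time bounds have high degree, since we use the ellipsoid method. For nonbipartite matching the same descriptions are valid, but our query time is exponential in a polynomial of $k$. For general rational matroids, including graphic matroids, we prove the dimension and space bounds only.

Section 2 fixes terminology, and section 3 proves the dimension and space bounds. Section 4 shows how to optimize over a subspace without storing the graph. Section 5 gives the basic data structure, and section 6 the randomized construction. Applications appear in section 7.

## 2. Definitions

An *instance* consists of a set $E=\{1,\dots,m\}$, a family $\mathcal B$ of subsets of $E$ called *solutions*, a set $X\subseteq E$ of $k\ge1$ *variable* elements, and an integer cost $c_e$ for each $e\in E-X$. We assume $|c_e|\le W$ with $W\ge1$, and put $\ell=\lceil\log_2(2mW)\rceil$. Sets are identified with their incidence vectors.

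The *pattern* of a solution $B$ is $B\cap X$, and its cost $c(B)$ is the total cost of $B-X$. A set $S\subseteq X$ is *feasible* if it is the pattern of a solution. Let $f(S)$ be the least cost of a solution with pattern $S$, or $\infty$ if $S$ is infeasible. We call $f$ the *table* of the instance.

A *query* gives integer costs $c'$ on $X$, of magnitude at most $W$, and disjoint sets $X_0,X_1\subseteq X$. Its *value* is the minimum of $c(B)+c'(B\cap X)$ over solutions $B$ that avoid $X_0$ and contain $X_1$. The value is $\infty$ if there is no such solution. The table determines the value of every query.

We break ties lexicographically. For feasible $S$, let $B_S$ be the lexicographically smallest solution with pattern $S$ and cost $f(S)$. The *canonical solution* of a query is its lexicographically smallest optimal solution. It equals $B_S$ for its own pattern $S$.

Given integer weights $w$ on $E-X$, a solution is *$w$-isolated* if every other solution with the same pattern has larger weight. For $w_e=2^mc_e+2^{m-e}$, the isolated solutions are exactly the $B_S$.

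We call an instance *determinantal* if there are rational square matrices $A_e$ of rank at most 2, nonzero rationals $\gamma_B$, and $\rho\in\{1,2\}$ such that

$$\det N(z)=P(z)^\rho,\qquad\text{where}\quad N(z)=\sum_{e\in E}z_eA_e,\quad P(z)=\sum_{B\in\mathcal B}\gamma_B\prod_{e\in B}z_e .$$

There are two standard examples. The common bases of two matroids of rank $n$, represented by vectors $u_e,u'_e\in\mathbb Q^n$, are determinantal with $A_e=u_eu_e'^{\,T}$ and $\rho=1$, by the Cauchy–Binet formula. The perfect matchings of a graph are determinantal with $N$ the Tutte matrix, $P$ its Pfaffian, and $\rho=2$.

Factoring the matrices $A_e$ for $e\in X$ gives rational matrices $U,U'$, each with $2k$ columns, such that

$$N(z)-N(z^0)=U\Lambda U'^{\,T}\tag{1}$$

whenever $z$ and $z^0$ agree outside $X$. Here $\Lambda$ is diagonal, and lists each difference $z_e-z^0_e$, $e\in X$, twice.

Let $\mathbb F=\mathbb Q(t)$. The *order* $\operatorname{ord}a$ of $a\in\mathbb F$ is the least exponent in its Laurent expansion at $t=0$, with $\operatorname{ord}0=\infty$. A vector is *regular* if all its entries have nonnegative order. For a subspace $L$ of $\mathbb F^p$, let $L(0)=\{v(0): v\in L,\ v\text{ regular}\}$. This is a subspace of $\mathbb Q^p$.

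## 3. Characterization results

In this section all instances are determinantal. We obtain each isolated solution as the value at $t=0$ of a vector over $\mathbb F$. Lemma 1 shows that setting $t=0$ cannot increase dimension, and Lemma 2 places all these vectors in one small subspace. The argument is an elementary counterpart of the theorem of Bieri and Groves [BG] on the dimension of the set of valuations of a variety. The low-rank identity (1) also underlies the oracles of [CKS].

**Lemma 1.** For every subspace $L$ of $\mathbb F^p$, $\dim_{\mathbb Q}L(0)\le\dim_{\mathbb F}L$.

*Proof.* Let $v_1,\dots,v_r\in L$ be regular, with $v_1(0),\dots,v_r(0)$ independent. Some $r\times r$ minor of these vectors is nonzero at $t=0$, and hence nonzero in $\mathbb F$. □

Fix integer weights $w$ on $E-X$, and let $H=1+\sum_e|w_e|$. For $S\subseteq X$ define $z^S\in\mathbb F^E$ by

$$z^S_e=t^{w_e}\ \ (e\notin X),\qquad z^S_e=t^{-H}\ \ (e\in S),\qquad z^S_e=t^{H}\ \ (e\in X-S).$$

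Suppose that $N_0=N(z^{S_0})$ is nonsingular for some $S_0\subseteq X$. Let $U_i$ and $U'_j$ denote the columns of $U$ and $U'$. Let $L\subseteq\mathbb F^{E-X}$ be the span of the $4k^2+1$ vectors

$$\Big(t^{w_e}\operatorname{tr}(A_eN_0^{-1})\Big)_{e\notin X},\qquad \Big(t^{w_e}\operatorname{tr}(A_eN_0^{-1}U_iU_j'^{\,T}N_0^{-1})\Big)_{e\notin X}\quad(1\le i,j\le 2k).\tag{2}$$

Put $V(w,S_0)=L(0)\times\mathbb Q^X$. By Lemma 1, its dimension is at most $4k^2+k+1$.

**Lemma 2.** Let $B$ be a $w$-isolated solution with pattern $S$. Then $N(z^S)$ is nonsingular. Furthermore, $B\in V(w,S_0)$ for every $S_0$ such that $N(z^{S_0})$ is nonsingular.

*Proof.* Consider the terms of $P(z^S)$. The variable elements contribute order $-H|S|$ to a solution with pattern $S$, and at least $-H|S|+H$ to any other solution. The contributions of the remaining elements to two solutions differ by less than $H$. Hence the term of $B$ has strictly smaller order than every other term. In particular $N_S=N(z^S)$ is nonsingular.

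For $e\notin X$, let $\mu_e=t^{w_e}\operatorname{tr}(A_eN_S^{-1})/\rho$. Jacobi's formula gives $\partial\det N/\partial z_e=\det N\cdot\operatorname{tr}(A_eN^{-1})$. Since $\det N=P^\rho$, it follows that $\mu_e$ is the value of $z_e(\partial P/\partial z_e)/P$ at $z^S$. The numerator consists of the terms of $P$ whose solutions contain $e$. Thus $\mu$ is regular, and $\mu_e(0)$ is 1 if $e\in B$ and 0 otherwise.

It remains to show that $\mu\in L$. Let $\Delta=N_S-N_0$. Substituting $N_S^{-1}=N_0^{-1}-N_S^{-1}\Delta N_0^{-1}$ into the right side of $N_S^{-1}=N_0^{-1}-N_0^{-1}\Delta N_S^{-1}$, and using (1), we obtain

$$N_S^{-1}=N_0^{-1}+N_0^{-1}U\,\Gamma\,U'^{\,T}N_0^{-1},\qquad \Gamma=\Lambda U'^{\,T}N_S^{-1}U\Lambda-\Lambda .$$

Hence $\rho\mu$ is the combination of the vectors (2) with coefficients $1$ and $\Gamma_{ij}$. □

**Theorem 1.** (Dimension) In a determinantal instance with $k$ variable elements, the solutions $B_S$ span a space of dimension at most $4k^2+k+1$.

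*Proof.* If there are no solutions the claim is trivial. Otherwise let $S_0$ be feasible, and take $w_e=2^mc_e+2^{m-e}$. By Lemma 2, $V(w,S_0)$ is defined and contains every $B_S$. □

Theorem 1 shows that $O(k^2)$ entries of the table determine the rest through linear relations. The relations depend on the instance, however, so this does not yet bound the space needed. For that we adapt the method by which Rónyai, Babai and Ganapathy [RBG] count zero patterns of polynomials.

**Lemma 3.** Let $\Phi_1,\dots,\Phi_s$ be polynomials over $\mathbb F$ in $p$ variables, of degree at most $g$. Let $R$ be a positive integer. As $\alpha$ ranges over $\mathbb F^p$, there are at most $(gs(2R+1)+1)^p$ distinct vectors $(\operatorname{ord}\Phi_j(\alpha))_{j\le s}$ whose finite entries all lie in $[-R,R]$.

*Proof.* Let $\nu^1,\dots,\nu^T$ be these vectors, attained at $\alpha^1,\dots,\alpha^T$. Let $J_i$ be the set of positions where $\nu^i$ is finite, and define

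$$\Psi_i=\prod_{j\in J_i}\Phi_j^{\,R+1-\nu^i_j}.$$

All exponents lie between 1 and $2R+1$. Thus $\Psi_i(\alpha^h)\ne0$ exactly when $J_i\subseteq J_h$. After reordering, the matrix $(\Psi_i(\alpha^h))$ is block triangular, with one diagonal block for each set $J$ that occurs among the $J_i$.

Consider such a block, and restrict its vectors $\nu^i$ to $J$. The term of a permutation $\pi$ in the determinant of the block has order

$$\sum_i\sum_{j\in J}(R+1-\nu^i_j)\,\nu^{\pi(i)}_j=\kappa+\tfrac12\sum_i\|\nu^i-\nu^{\pi(i)}\|_2^2,$$

where $\kappa$ does not depend on $\pi$. The vectors are distinct, so the identity is the only permutation of least order. Every diagonal block is therefore nonsingular, and the $\Psi_i$ are linearly independent. Their degrees are at most $gs(2R+1)$, which gives the bound. □

**Theorem 2.** (Space) For given $k$, $m$ and $W$, the determinantal instances have only $2^{O(k^3+k^2\ell)}$ different tables. Hence the values of all queries on such an instance can be encoded in $O(k^3+k^2\ell)$ bits.

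*Proof.* Consider an instance that has a solution. Set $z_e=\xi_et^{c_e}$ for $e\notin X$, and write $P=\sum_{S\subseteq X}P_S\prod_{e\in S}z_e$. For feasible $S$, the coefficient of $t^{f(S)}$ in $P_S$ is a nonzero polynomial in $\xi$. Choose a rational $\xi$ at which none of these polynomials vanishes. Then $\operatorname{ord}P_S=f(S)$ for all $S$.

Choose rational values $z_e^0$, $e\in X$, at which $P\neq0$. Let $N_0$ be the resulting matrix, and let $G=U'^{\,T}N_0^{-1}U$. By (1),

$$P^\rho=\det N_0\cdot\det(I+\Lambda G).$$

The coefficient of $\prod_{e\in S}z_e^\rho$ on the left is $P_S^\rho$, since $P$ is multilinear. On the right it is a polynomial $\Phi_S$ of degree at most $4k+1$ in the $4k^2+k+1$ quantities $\det N_0$, $G_{ij}$ and $z^0_e$. This polynomial depends only on $k$, $\rho$ and $S$. Thus $\rho f$ is one of the vectors counted by Lemma 3, with $s=2^k$ and $R=2mW$. A table is encoded by its position in the list of all possible tables. □

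An example shows that Theorem 1 is tight up to a constant factor, and that Theorem 2 is tight for large costs. Let $h=\lfloor k/2\rfloor$, and take vertices $u_i,u'_i,v_i,v'_i$ for $1\le i\le h$. The edges $u_iu'_i$ and $v_iv'_i$ are variable. For all $i,j$ there is an edge $u_iv_j$ with cost $c_{ij}\in\{1,\dots,W\}$, and an edge $u'_iv'_j$ with cost 0. This graph is bipartite.

The pattern that omits just $u_iu'_i$ and $v_jv'_j$ has a single perfect matching, of cost $c_{ij}$. Each of these $h^2$ matchings has an edge that the others lack, so they are independent. There are also $W^{h^2}$ different tables, so any encoding needs $h^2\log_2W$ bits.

## 4. Efficient solution within a subspace

The encoding in Theorem 2 comes with no efficient decoder. We now supply one for matchings. In sections 4 through 6, the solutions are the perfect matchings of a graph with edge set $E$. We assume that one exists, since otherwise every query has value $\infty$.

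Let $V\subseteq\mathbb Q^E$ be a subspace of dimension $D$. Restricting the matching linear program to $V$ leaves only $D$ variables, but it leaves all $m$ inequalities $x_e\ge0$. A system of equations can be replaced by a basis, while a system of inequalities cannot. We therefore use the equations $x_e^2=x_e$, and recover the inequalities from one convex constraint. Keeping a basis of polynomial equations is a known sparsification device [JP]. The convex constraint is that of Lovász and Schrijver [LS], and it certifies two-valued linear functions as in the work of Gouveia, Parrilo and Thomas [GPT].

Call $e$ a *pivot* if the function $x_e$ on $V$ is not a linear combination of $x_1,\dots,x_{e-1}$. There are $D$ pivots. If $y$ lists the pivot coordinates of $x\in V$, then $x_e=a_e^Ty$ for fixed vectors $a_e\in\mathbb Q^D$. Introduce a symmetric $D\times D$ matrix $Y$, a vector $\sigma$ indexed by $X$, and a scalar $\tau$. Let $\mathcal A(V)$ be the affine space of real points $(y,Y,\sigma,\tau)$ satisfying

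$$\sum_{e\ni v}a_e^Ty=1\quad\text{for every vertex }v,\tag{3}$$

$$a_e^TYa_e=a_e^Ty\quad\text{for every }e\in E,\tag{4}$$

$$\sigma_e=a_e^Ty\quad(e\in X),\qquad \tau=\sum_{e\notin X}c_e\,a_e^Ty.\tag{5}$$

These equations are linear, and have $O(D^2+k)$ unknowns. The *lift* of a perfect matching $B\in V$ is the point $(y,yy^T,B\cap X,c(B))$, where $y$ lists the pivot coordinates of $B$. It is an integer point of $\mathcal A(V)$, with entries of magnitude at most $mW$.

A *summary* of $V$ is a rational system of linear equations whose solution set lies in $\mathcal A(V)$ and contains every lift.

**Lemma 4.** Let $(y,Y,\sigma,\tau)$ satisfy a summary of $V$, and let $x_e=a_e^Ty$ for all $e\in E$. Suppose that

$$\begin{pmatrix}1&y^T\\ y&Y\end{pmatrix}\ \text{is positive semidefinite}.\tag{6}$$

Then $x$ is a fractional perfect matching of cost $\tau$ whose restriction to $X$ is $\sigma$. If $Y=yy^T$, then $x$ is a perfect matching.

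*Proof.* Condition (6) says that $Y-yy^T$ is positive semidefinite. With (4) this gives $x_e^2\le a_e^TYa_e=x_e$, so $0\le x_e\le1$. If $Y=yy^T$ then equality holds, and $x_e\in\{0,1\}$. The other claims are (3) and (5). □

The set defined by a summary and (6) may have empty interior. The next lemma lets us avoid solving a general semidefinite program exactly.

**Lemma 5.** Let $C\subseteq\mathbb R^p$ be convex. Suppose a polynomial-time routine, given a rational point, either confirms that it lies in $C$ or returns a rational linear inequality that is valid for $C$ and violated by the point. Given an integer $R$, we can either find a point of $C$, or conclude that $C$ has no integer point with entries of magnitude at most $R$. The time is polynomial in $p$, $\log R$ and the size of the routine's data.

*Proof.* Let $C'\subseteq C$ be the convex hull of those integer points. It is defined by inequalities whose bit length is polynomial in $p$ and $\log R$ [GLS, Lemma 6.2.4]. Given such a bound and a strong separation oracle for a polyhedron, the ellipsoid method finds a point of the polyhedron, or asserts that it is empty, in oracle-polynomial time [GLS, Theorem 6.4.1].

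Run this method for $C'$, and answer its oracle calls with the routine for $C$. If the routine ever confirms a point, stop and return that point. Otherwise every answer was valid for $C'$, so the conclusion of the method is correct. □

We now describe how to answer a query in a bipartite graph. For an integer $\theta$, let $C_\theta$ be the set of points that satisfy the summary, condition (6), and

$$\sigma_e=0\ \ (e\in X_0),\qquad\sigma_e=1\ \ (e\in X_1),\qquad\tau+\sum_{e\in X}c'_e\sigma_e\le\theta .$$

This set is convex. Its linear conditions can be checked directly. If the matrix $M$ in (6) is not positive semidefinite, symmetric Gaussian elimination finds a rational $v$ with $v^TMv<0$ in polynomial time, and $v^TMv\ge0$ is a violated linear inequality.

We *test* $\theta$ by applying Lemma 5 to $C_\theta$ with $R=mW$. The test *succeeds* if it finds a point. We perform a binary search over the integers in $[-mW,mW]$, and report the least $\theta$ whose test succeeded, or $\infty$ if none did.

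**Lemma 6.** From a summary of $V$, the number $mW$ and a query, one can compute an upper bound on the value of the query. The bound is exact if $V$ contains an optimal solution of the query. For a bipartite graph the time is polynomial in $\ell$ and the size of the summary. For a general graph it is at most $2^D$ times such a polynomial.

*Proof.* Let the graph be bipartite. If the test of $\theta$ succeeds, Lemma 4 gives a fractional perfect matching that is 0 on $X_0$, is 1 on $X_1$, and has total cost at most $\theta$. By Birkhoff's theorem it is a convex combination of perfect matchings. All of these avoid $X_0$ and contain $X_1$, so the value is at most $\theta$.

Conversely, suppose $V$ contains an optimal solution. Its lift is an integer point of $C_\theta$ whenever $\theta$ is at least the value. Every such test must then succeed, and the binary search is exact.

In a general graph, try each $y\in\{0,1\}^D$. Set $Y=yy^T$ and solve the summary for $\sigma$ and $\tau$. There is at most one solution, by (5). By Lemma 4 and the definition of a summary, this lists the patterns and costs of exactly the perfect matchings in $V$. Report the best one that the query allows. □

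## 5. Basic data structure and on-line updates

We first compute $B_S$ for every feasible $S$, using a minimum cost perfect matching algorithm [E] with weights $2^mc_e+2^{m-e}$. Let $V$ be the span of these solutions, and choose a basis $B_1,\dots,B_D$ from among them. By Theorem 1, $D=O(k^2)$.

Let $Q$ be the $m\times D$ zero-one matrix with columns $B_1,\dots,B_D$. We call its row $Q_e$ the *signature* of edge $e$. Let $Z$ be the set of pivots, and $Q_Z$ the nonsingular matrix of their signatures. Then $a_e^T=Q_eQ_Z^{-1}$.

The equations (4) are homogeneous in $D+D(D+1)/2$ unknowns. Choose a set $T$ of at most that many edges whose equations imply all the others. The data structure consists of the signatures of the edges in $Z$, $T$ and $X$, with the pivots kept in order, together with the numbers $c(B_1),\dots,c(B_D)$ and $mW$.

**Theorem 3.** Consider minimum cost perfect matching with $k$ variable edges. The structure above has $O(k^6+k^2\ell)$ bits, and can be built deterministically in time $2^k\operatorname{poly}(m,\ell)$.

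1. If the graph is bipartite, the value of any query can be computed from the structure alone in time $\operatorname{poly}(k,\ell)$. When the value is finite, one can find in the same time a vector $\lambda\in\mathbb Q^D$ such that $Q\lambda$ is the canonical solution.
2. In a general graph, the value can be computed from the structure alone in time $2^{O(k^2)}\operatorname{poly}(\ell)$.

*Proof.* We store $O(D^2+k)$ signatures of $D$ bits, and $D+1$ numbers of $O(\ell)$ bits. The construction consists of $2^k$ matching computations and Gaussian elimination.

The stored data yield a summary. Write $\lambda=Q_Z^{-1}y$, so that $x=Q\lambda$. Each $B_i$ meets each vertex once, so all the equations (3) reduce to $\sum_i\lambda_i=1$. The equations (4) follow from those for $T$. The equations (5) become $\sigma_e=Q_e\lambda$ and $\tau=\sum_i\lambda_ic(B_i)$. Since $V$ contains every canonical solution, Lemma 6 gives both claims about values.

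It remains to find the canonical solution $B$ in the bipartite case. Let $\theta$ be the value of the query. Every point of $C_\theta$ gives a vector $x$ that is a convex combination of optimal solutions, and so is not lexicographically smaller than $B$.

We fix the pivot coordinates in order. Suppose those before pivot $e$ have been fixed to their values in $B$. Apply Lemma 5 to $C_\theta$ with these equations and $y_e=0$ added. If $e\notin B$, the lift of $B$ lies in this set, and a point is found. If $e\in B$, any point of the set would give an $x$ that agrees with $B$ on the earlier pivots, hence on all coordinates before $e$, and has $x_e=0$. This is impossible, so no point is found. After $D$ tests we know $y$, and therefore $\lambda$. □

For a bipartite graph, Theorem 3 is an on-line update algorithm. Each change to the cost or status of a variable edge is handled by one query, in worst-case time $\operatorname{poly}(k,\ell)$. Unlike an arrangement, the structure does not decay, and it is never rebuilt.

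The solution must be kept implicitly, since on an even cycle one update can change every edge of the matching. If each edge keeps its $O(k^2)$-bit signature, then membership of $e$ in the current solution is decided by evaluating $Q_e\lambda$.

## 6. A construction without enumeration

We next remove the factor $2^k$ from the construction time. Lemma 2 supplies a subspace containing all isolated solutions, and Lemma 7 shows that it can be computed without knowing any of them. Its equations may have very long coefficients. Lemma 8 shortens them.

**Lemma 7.** Given a graph, integer weights $w$ and a set $S_0\subseteq X$, one can decide whether $N(z^{S_0})$ is nonsingular, and if so compute a basis of $V(w,S_0)$, in time polynomial in $m$ and $\max_e|w_e|$.

*Proof.* The entries of $N(z^{S_0})$ are Laurent polynomials with exponents of magnitude at most $H$. Determinants of polynomial matrices can be computed by evaluation and interpolation, in time polynomial in their size, degree and coefficient length. We can therefore compute the vectors (2), clear their denominators, and select a basis of $L$. Let this basis form the rows of a polynomial matrix $J$, with $r$ rows and degree at most $g$. Put $s=rg$.

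We claim that $L(0)$ consists of the coefficients of $t^s$ in the products $bJ$, where $b$ is a row of polynomials of degree at most $s$ with $bJ\equiv0\pmod{t^s}$. For any such $b$, the vector $t^{-s}bJ$ is regular and lies in $L$, which gives one inclusion.

For the other, let $v=b'J$ be regular. Some $r\times r$ minor of $J$ is nonzero, and its order is at most $s$. By Cramer's rule, $t^sb'$ is regular. Let $b$ be its power series truncated after degree $s$. Then $bJ\equiv t^sv\pmod{t^{s+1}}$, as required.

The claim describes $L(0)$ by a rational linear system of polynomial size. □

We use the following theorem of Frank and Tardos [FT]. Given $a\in\mathbb Q^p$ and a positive integer $R$, one can find in polynomial time an integer vector $\bar a$ with $\|\bar a\|_\infty\le2^{4p^3}R^{p(p+2)}$, such that $a^Tb$ and $\bar a^Tb$ have the same sign for every integer vector $b$ with $\|b\|_1<R$. Call such a vector $b$ *short*.

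**Lemma 8.** Let $\mathcal L\subseteq\mathbb R^p$ be a subspace given by rational equations, and let $R\ge2$. In polynomial time one can find at most $p$ equations, with integer coefficients of $O(p^3+p^2\log R)$ bits, whose solution space lies in $\mathcal L$ and contains every short vector of $\mathcal L$.

*Proof.* We maintain a system whose solution space $\mathcal L'$ contains every short vector of $\mathcal L$. Initially the system is empty.

If $\mathcal L'\not\subseteq\mathcal L$, take a defining form of $\mathcal L$ that does not vanish on $\mathcal L'$. Choose a set $F$ of coordinates such that projection onto $F$ is a bijection from $\mathcal L'$ to $\mathbb R^F$. On $\mathcal L'$, the form agrees with a nonzero rational form $a$ in the coordinates $F$. Apply the theorem of Frank and Tardos to $a\in\mathbb Q^F$, and add the equation $\bar a^Tb_F=0$.

Every short vector $b\in\mathcal L$ lies in $\mathcal L'$, so it satisfies $a^Tb_F=0$ and hence the new equation. Unit vectors are short, so $\bar a\ne0$, and the dimension of $\mathcal L'$ drops by one. There are thus at most $p$ rounds. Each round works only with the input equations and earlier equations of bounded length, so it takes polynomial time. □

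We also use the isolation lemma [MVV]. If at most $m$ elements receive independent uniform weights from $\{1,\dots,4m\}$, then a given nonempty family of sets has a unique lightest member with probability at least $3/4$.

The construction takes a failure bound $0<\delta<1$. Let $S_0$ be the pattern of any perfect matching, and perform $k+\lceil\log_2(1/\delta)\rceil$ independent trials. In each trial, draw $r_e$ uniformly from $\{1,\dots,4m\}$ for each $e\notin X$, and put $w_e=(4m^2+1)c_e+r_e$. If $N(z^{S_0})$ is nonsingular, compute $V(w,S_0)$.

Let $V$ be the sum of the subspaces obtained, and $D$ its dimension. Make (3), (4) and (5) homogeneous with one extra coordinate, apply Lemma 8 with $R=D^2+D+k+mW+2$, and set the extra coordinate to 1. Store the resulting equations and the number $mW$.

**Theorem 4.** Consider minimum cost perfect matching with $k$ variable edges. The construction above takes time $\operatorname{poly}(m,W,\log(1/\delta))$ and produces $\operatorname{poly}(k,\ell,\log(1/\delta))$ bits. The structure never underestimates a value, and with probability at least $1-\delta$ it answers all queries exactly. For a bipartite graph a query takes time $\operatorname{poly}(k,\ell,\log(1/\delta))$. For a general graph this time is multiplied by $2^D$, where $D=O(k^2(k+\log(1/\delta)))$.

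*Proof.* Each trial contributes at most $4k^2+k+1$ to $D$. The time and space bounds then follow from Lemmas 7 and 8. Every lift, extended by the coordinate 1, is short. Hence the stored equations are a summary of $V$.

Fix a feasible pattern $S$. The random terms total at most $4m^2$, so a $w$-lightest solution with pattern $S$ has cost $f(S)$. Apply the isolation lemma to the minimum cost solutions with pattern $S$, and to those with pattern $S_0$. With probability at least $1/2$, both patterns have a $w$-isolated solution in a given trial. In that event, Lemma 2 shows that $V(w,S_0)$ is computed and contains a solution with pattern $S$ and cost $f(S)$.

The probability that no trial has this outcome is at most $2^{-k}\delta$. Thus, with probability at least $1-\delta$, the space $V$ contains a minimum cost solution for every feasible pattern. It then contains an optimal solution for every query of finite value, and Lemma 6 completes the proof. □

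## 7. Applications

We first return to color-constrained bases. Consider a matroid of rank $n$ whose elements have any number of colors. Suppose the quota $q_j$ of color $j$ may range over an interval $[l_j,u_j]$, subject to $\sum_jq_j=n$. Let $k$ be the number of variable elements plus $\sum_j(u_j-l_j)$. Colors with fixed quotas contribute nothing to $k$. A query now also specifies the quotas.

A *gammoid* is given by a digraph with a set of sinks. Its elements are vertices, and a set is independent if it can be linked to the sinks by vertex-disjoint paths. Gammoids include the transversal matroids, and in particular the unit-time job scheduling matroids considered in [GT, FS].

**Theorem 5.** The bounds of Theorems 3 and 4 for computing values in bipartite graphs also hold for the following problems, with $m$ the size of the given digraph.

1. Minimum cost flow with unit capacities and $k$ variable arcs.
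2. Minimum cost color-constrained bases of a gammoid, with any number of colors, and with $k$ as defined above.

*Proof.* For the first problem, let $b_v$ be the required net outflow at $v$. Create $\operatorname{indeg}(v)+b_v$ right nodes, called copies of $v$. If this number is negative or exceeds the degree of $v$, there is no feasible flow.

For each arc $a=(u,v)$, create left nodes $a_1,a_3$ and a right node $a_2$. The edge $a_1a_2$ has the cost of $a$, and is variable if $a$ is. At cost zero, join $a_3$ to $a_2$ and to every copy of $u$, and join $a_1$ to every copy of $v$.

In a perfect matching, either $a_1a_2$ is used and $a_3$ takes a copy of $u$, or $a_3a_2$ is used and $a_1$ takes a copy of $v$. Say that $a$ carries flow in the first case. The copies of $v$ are exactly used up when the outgoing arcs with flow and the incoming arcs without flow number $\operatorname{indeg}(v)+b_v$. This says that the net outflow at $v$ is $b_v$. So the two instances have the same table, and the bipartite graph has $O(m^2)$ edges.

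For the second problem, split each vertex of the digraph into a unit arc, and connect the sinks to a new node with demand $n$. Give color $j$ a node with supply $u_j$. From it, add an arc to the entry of each element of that color, with the cost and status of the element. Add also $u_j-l_j$ variable arcs from it to a common node with demand $\sum_ju_j-n$. All other costs are zero. Quota $q_j$ is imposed by forcing exactly $u_j-q_j$ of these last arcs to carry flow. This is an instance of the first problem. □

For other matroids we obtain the space bound.

**Theorem 6.** Consider color-constrained bases of a matroid on $m$ elements that is representable over the rationals, with any number of colors. The optimal costs of all queries can be encoded in $O(k^3+k^2\ell)$ bits.

*Proof.* Add $u_j-l_j$ variable elements of each color $j$, at cost zero. Let the new elements form a uniform matroid of rank $\sum_ju_j-n$, and take its direct sum with the given matroid. Intersect the result with the partition matroid that has quotas $u_j$. Both matroids are representable over the rationals. Quota $q_j$ is imposed by forcing in exactly $u_j-q_j$ new elements of color $j$. Theorem 2 applies, with at most $m+k$ elements. □

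Theorem 6 covers color-constrained minimum spanning trees. It also covers minimum spanning trees with prescribed degrees at any number of pairwise nonadjacent vertices, since an edge can be colored by its constrained endpoint, with one further color for the remaining edges. We do not know whether these encodings can be made efficiently decodable.

In the model of [AKLT], a query inserts edges among $k$ terminals of a graph. Our results give sketches of size $\operatorname{poly}(k,\ell)$ for maximum *weight* matching in that model. Take two copies of the graph with negated weights, join each vertex to its twin at cost zero, and make the $O(k^2)$ possible terminal edges variable in both copies. When a query is applied to both copies, the minimum cost of a perfect matching is $-2$ times the maximum weight of a matching.

Finally, the summaries compress hard problems. Suppose we are given a graph with integer costs written in unary, a set $X$ of $k$ edges, a Boolean circuit $\varphi$ with $k$ inputs, and a budget. We ask for a perfect matching within the budget whose pattern satisfies $\varphi$. For example, $\varphi$ may forbid given pairs of edges from being used together.

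**Theorem 7.** A randomized polynomial-time algorithm maps each instance of this problem, on a general graph, to a Boolean circuit of size polynomial in $k+|\varphi|$. A no-instance always yields an unsatisfiable circuit. A yes-instance yields a satisfiable circuit with probability at least $1-2^{-k}$.

*Proof.* If $mW\ge2^k$, solve the instance in polynomial time by trying every pattern, and output a constant circuit. Otherwise $\ell=O(k)$, and we may assume the budget has $O(k)$ bits. Theorem 4 with $\delta=2^{-k}$ gives a summary of $\operatorname{poly}(k)$ bits.

The circuit reads $y\in\{0,1\}^D$, $\sigma\in\{0,1\}^X$ and an integer $\tau$ with $|\tau|\le mW$. It checks that $(y,yy^T,\sigma,\tau)$ satisfies the summary, that $\varphi(\sigma)$ holds, and that $\tau$ plus the cost of $\sigma$ is within the budget. By Lemma 4, a satisfying assignment gives a matching of the required kind.

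Conversely, the proof of Theorem 4 shows that, with probability at least $1-2^{-k}$, the space $V$ contains a minimum cost matching for every feasible pattern. For a yes-instance, the lift of one of these gives a satisfying assignment. □

## References

[AKLT] S. Assadi, S. Khanna, Y. Li and V. Tannen, *Dynamic sketching for graph optimization problems with applications to cut-preserving sketches*, arXiv:1510.03252 (2015).

[BG] R. Bieri and J. R. J. Groves, *The geometry of the set of characters induced by valuations*, J. Reine Angew. Math. 347 (1984) 168-195.

[CKS] K. Choudhary, A. Kumar and L. Saggi, *Sensitivity oracles for matroid packing, matroid covering, and matching problems with applications*, arXiv:2609.01283 (2026).

[E] J. Edmonds, *Maximum matching and a polyhedron with 0,1-vertices*, J. Res. Nat. Bur. Standards 69B (1965) 125-130.

[FT] A. Frank and É. Tardos, *An application of simultaneous diophantine approximation in combinatorial optimization*, Combinatorica 7 (1987) 49-65.

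[FS] G. N. Frederickson and M. A. Srinivas, *Algorithms and data structures for an expanded family of matroid intersection problems*, TR 227, Department of Computer Science, University of Rochester (1987).

[GT] H. N. Gabow and R. E. Tarjan, *Efficient algorithms for a family of matroid intersection problems*, J. Algorithms 5 (1984) 80-131.

[GPT] J. Gouveia, P. A. Parrilo and R. R. Thomas, *Theta bodies for polynomial ideals*, SIAM J. Optimization 20 (2010) 2097-2118.

[GLS] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, Berlin, 1988.

[JP] B. M. P. Jansen and A. Pieterse, *Optimal sparsification for some binary CSPs using low-degree polynomials*, ACM Trans. Computation Theory 11 (2019).

[KW1] S. Kratsch and M. Wahlström, *Compression via matroids: a randomized polynomial kernel for odd cycle transversal*, ACM Trans. Algorithms 10 (2014).

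[KW2] S. Kratsch and M. Wahlström, *Representative sets and irrelevant vertices: new tools for kernelization*, J. ACM 67 (2020).

[KR] R. Krauthgamer and I. Rika, *Mimicking networks and succinct representations of terminal cuts*, Proc. 24th ACM-SIAM Symp. on Discrete Algorithms (2013) 1789-1799.

[LS] L. Lovász and A. Schrijver, *Cones of matrices and set-functions and 0-1 optimization*, SIAM J. Optimization 1 (1991) 166-190.

[MVV] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica 7 (1987) 105-113.

[RBG] L. Rónyai, L. Babai and M. K. Ganapathy, *On the number of zero-patterns of a sequence of polynomials*, J. Amer. Math. Soc. 14 (2001) 717-735.
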